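\documentclass[aps,prl,reprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\yb}{\bar y}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\begin{document}

\title{Selfish sharing with positive, partner-specific rates\\
is asymptotically growth-optimal in groups of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two agents whose wealth grows multiplicatively in a noisy environment can have a selfish reason to share it. Here we treat any number of agents, with arbitrary drifts and arbitrary nondegenerate white noise. Each agent maximizes her own long-time growth rate by choosing one sharing rate per partner, between a fixed positive baseline and a ceiling $A$. We prove that, for large $A$, every pure Nash equilibrium, even a local one, attains the growth rate of the group's Kelly portfolio up to $O(1/A)$. If this portfolio contains at least two agents, the order $1/A$ is sharp and every agent's total sharing rate diverges with $A$. Under the same condition, when contributions must be split equally, the loss is $O(A^{-1/2})$ at every equilibrium whose rates exceed a threshold independent of $A$. This order is also sharp in general.
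\end{abstract}

\maketitle

\textit{Introduction.---}
Why self-interested individuals give resources away is an old question in biology and the social sciences~\cite{Hardin,Nowak}. A benefit to the group does not answer it. Each member must also gain from her own contribution, and a group whose members adapt separately may stop far from the best arrangement.

Multiplicative growth supplies one answer. The logarithm of a geometric Brownian motion with drift $\mu$ and volatility $\sigma$ grows at rate $\mu-\sigma^2/2$, so fluctuations are costly to an agent who maximizes long-time growth~\cite{Kelly}. Exchanging wealth damps them~\cite{BM,Yaari,Peters,Stojkoski}. Fant, Mazzarisi, Panizon and Grilli~\cite{Fant} showed that this creates an individual incentive. Using the closed-form growth rate of a pair~\cite{Bouchaud}, they found that two agents evolve toward unbounded sharing when their intrinsic growth rates differ by less than a threshold set by the noise. Their evidence for larger groups is numerical.

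For larger groups no general closed form is available. Evans, Ralph, Schreiber and Sen~\cite{ERSS}, studying the same equations as a model of dispersal, identified the supremum of the growth rate over all transfer matrices, which is the problem of a central planner. Other works treat a single common rate, either in homogeneous environments~\cite{Junk} or in mean field~\cite{BBL}, or let competing populations choose their spatial proportions directly~\cite{EHS}. These results do not exclude inefficient equilibria among heterogeneous agents who choose their own rates. Indeed, in simulations the growth rate can rise, fall and rise again as all transfers are accelerated~\cite{ERSS}.

We consider $G\ge2$ agents, and let agent $i$ transfer wealth to agent $j$ at a rate $\alpha_{ij}$ of her choice:
\begin{equation}
dx_i=x_i(\mu_i\,dt+dB_i)+\sum_{j\ne i}(\alpha_{ji}x_j-\alpha_{ij}x_i)\,dt .
\label{model}
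\end{equation}
The equation is read in the It\^o sense, with $x_i(0)>0$. The drifts $\mu_i$ are arbitrary, and the Brownian motion $B$ has an arbitrary positive definite covariance matrix $\Sigma$. The payoff of agent $i$ is $g_i=\lim_{t\to\infty}\av{\ln x_i(t)}/t$. The game of Ref.~\cite{Fant} is obtained by imposing \emph{equal splitting}, $\alpha_{ij}=\alpha_i/G$. For $G=2$ the two games coincide.

In this Letter we prove that, when all rates lie between a positive baseline and a large ceiling, every equilibrium of the game~\eqref{model} is nearly optimal. We obtain the order of the loss and the threshold for cooperation in any group. We then treat equal splitting in the regime of fast sharing, and conclude with two adaptive dynamics. Complete proofs are in the Supplemental Material (SM) below.

\textit{The incentive to share.---}
When all rates are positive, the vector of wealth shares $y=x/\sum_i x_i$ has a unique stationary law on the probability simplex $\Delta$. All agents then grow at the same rate (Ref.~\cite{ERSS} and SM~S3),
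\begin{equation}
g_i=g=\av{K(y)},\qquad K(z)=\mu\cdot z-\tfrac12\,z\cdot\Sigma z .
\label{growth}
\end{equation}
Here $K(z)$ is the growth rate of a portfolio held at fixed proportions $z$. Its unique maximizer $y^*\in\Delta$ is the Kelly portfolio, and $g\le g^*:=K(y^*)$.

A common payoff does not prevent agents from being trapped at a poor local maximum. Our first result shows that there is no interior trap. Write $\yb=\av{y}$ and $V=\av{|y-\yb|^2}$.

\begin{theorem}\label{incentive}
There is $c>0$, depending only on $\mu$ and $\Sigma$, such that for all positive rates
\begin{equation}
\sum_{i\ne j}\yb_j\,\frac{\partial g}{\partial\alpha_{ij}}\ \ge\ c\,V^2>0 .
\end{equation}
In particular, some agent always gains strictly by giving more to some partner.
\end{theorem}

The idea is to reset a small fraction of all wealth to the mean shares $\yb$. Present shares are independent of future returns, and the logarithm is concave, so the reset is profitable. The quantitative part of the proof (SM~S4) bounds this profit from below uniformly in the rates, however many time scales they contain.

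For identical, equally correlated agents who split equally at a common rate $\alpha$, we have $\yb_j=1/G$. By symmetry, Theorem~\ref{incentive} then gives $\partial g/\partial\alpha_i>0$ for every $i$, $G$ and $\alpha>0$. Monotonicity in a common rate was known for two patches~\cite{ERSS} and, in non-strict form, for homogeneous environments~\cite{Junk}.

\textit{Efficiency of all equilibria.---}
We now restrict the rates to $\epsilon\le\alpha_{ij}\le A$. By Theorem~\ref{incentive}, without a ceiling there would be no equilibrium with positive rates. The baseline $\epsilon>0$ can be arbitrarily small, but it cannot be removed, because universal defection is a Nash equilibrium when $\epsilon=0$~\cite{Fant}.

We call a profile an \emph{equilibrium} if no agent can raise her payoff to first order by an admissible change of her own rates. This includes all pure Nash equilibria and all local ones. Equilibria exist, since any maximizer of $g$ is one. The following is our main result.

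\begin{theorem}\label{main}
Fix $\mu$, $\Sigma$ and $\epsilon>0$. There are $C$ and $A_0$ such that, for $A\ge A_0$, every equilibrium satisfies
\begin{equation}
0\le g^*-g\le\frac CA,\qquad \av{|y-y^*|^2}\le\frac CA .
\end{equation}
\end{theorem}

Two effects combine in the proof (SM~S5). The incentive of Theorem~\ref{incentive} forces the shares to be almost constant in time. Constant shares different from $y^*$ are then ruled out, because an agent whose asset is underweighted would gain by holding wealth longer. The delicate case is that of an agent whose share vanishes as $A\to\infty$, for whom errors must be small relative to that share.

\textit{Intrinsic differences and the threshold for cooperation.---}
Let $g_i^0=\mu_i-\Sigma_{ii}/2$ be the growth rate of agent $i$ in isolation, and define
\begin{equation}
\gamma_{ik}=\frac{2\,(g_i^0-g_k^0)}{\Sigma_{ii}+\Sigma_{kk}-2\Sigma_{ik}},
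\qquad \gamma=\max_i\,\min_{k\ne i}\gamma_{ik}.
\end{equation}
The condition $\gamma<1$ holds exactly when $y^*$ has at least two positive entries (SM~S6). Let $r_i=\sum_{j\ne i}\alpha_{ij}$ be the total sharing rate of agent $i$.

\begin{theorem}\label{threshold}
Fix $\mu$, $\Sigma$ and $\epsilon>0$. There is $c>0$ such that the following hold for all large $A$.

(a) If $\gamma<1$, every equilibrium has $r_i\ge c\sqrt A$ for all $i$. This improves to $r_i\ge cA$ if all entries of $y^*$ are positive. Moreover, $g^*-g\ge c/A$ for every admissible profile.

(b) If $\gamma>1$, the Kelly portfolio consists of one agent $i$, and every equilibrium has $\alpha_{ik}=\epsilon$ and $\alpha_{ki}=A$ for all $k\ne i$.
\end{theorem}

Thus, for $\gamma<1$, the worst equilibrium loses only a constant factor more than a planner subject to the same bounds. Everybody cooperates even if some pairs are very unequal. For example, $\mu=(2,2,0)$ and $\Sigma=I$ give $\gamma_{13}=2$ but $\gamma=0$. For $\gamma>1$ the best agent gives as little as she can, and the others pass wealth to her as fast as they can.

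For $G=2$ we have $\gamma=|\gamma_{12}|$. If $\gamma<1$, the equilibrium rates satisfy $\alpha_{12}/\alpha_{21}\to(1-\gamma_{12})/(1+\gamma_{12})$. These are the threshold and the ratio of Ref.~\cite{Fant}, whose parameter equals $\gamma_{12}$ for equal volatilities or uncorrelated noises.

\textit{Robustness to equal splitting.---}
Suppose now that agent $i$ chooses a single rate $\alpha_i\in[\epsilon,A]$, with $\alpha_{ij}=\alpha_i/G$. The reset behind Theorem~\ref{incentive} is in general no longer available, but the incentive survives once sharing is fast enough. With $e_j$ the $j$th coordinate vector, let
\begin{equation}
\kappa_j(z)=(e_j-z)\cdot(\mu-\Sigma z)
\end{equation}
be the marginal gain from shifting the portfolio $z$ toward agent $j$.

\begin{theorem}\label{pool}
Assume $\gamma<1$. There are $\alpha_0,c,C>0$, depending only on $\mu$ and $\Sigma$, with the following property. For each $\epsilon>0$ and all large $A$, every equilibrium of the equal-splitting game with $\min_i\alpha_i\ge\alpha_0$ satisfies
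\begin{equation}
\min_i\alpha_i\ge c\sqrt A,\qquad g^*-g\le C/\sqrt A .
\end{equation}
At these equilibria, moreover:

(a) If all entries of $y^*$ are positive, then $c/A\le g^*-g\le C/A$ and $\alpha_i=A\,(\min_k y_k^*)/y_i^*+O(1)$.

(b) If $\kappa_k(y^*)<0$ for some $k$, then $g^*-g\ge c/\sqrt A$.
\end{theorem}

If $\epsilon\ge\alpha_0$, this covers all equilibria. Case (b) requires $G\ge3$, and includes the three-agent example above. There the two productive agents cannot exchange wealth without feeding the third. Sharing at rate $a$ costs them order $a/A$, while the remaining fluctuations cost order $1/a$, and the two balance at $a\sim\sqrt A$. Being able to choose the recipient therefore reduces the loss from order $A^{-1/2}$ to order $A^{-1}$.

\textit{Evolutionary dynamics.---}
At each step, select an agent uniformly at random. Under \emph{best-response dynamics} she adopts an optimal strategy against the current ones. Under \emph{mutation and selection} she adds to her strategy an independent random vector, uniform in a centered ball of fixed radius. She keeps the result if it is admissible and raises her payoff.

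\begin{corollary}
In the setting of Theorem~\ref{main}, under either dynamics and from any initial profile, almost surely every limit point is an equilibrium and $g$ increases to a limit of at least $g^*-C/A$. For equal splitting with $\gamma<1$, $\epsilon\ge\alpha_0$ and large $A$, the same holds with the bounds of Theorem~\ref{pool}.
\end{corollary}

\textit{Discussion.---}
Agents who choose their recipients, starting from any positive baseline, reach nearly the best growth rate that the group could achieve. No agent needs to know the Kelly portfolio, and the result needs neither symmetry nor weak noise.

Some questions remain. For equal splitting with $G\ge3$ we have not excluded equilibria in which some rate is below $\alpha_0$. Nor have we extended to $G\ge3$ the finding of Ref.~\cite{Fant} that the global best response to identical partners exceeds their rate; we have obtained the sign of the selection gradient. Our constants are not claimed to be uniform in $G$. Finally, the proofs use white noise, costless transfers and an infinite horizon.

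\begin{thebibliography}{99}
\bibitem{Hardin} G. Hardin, Science \textbf{162}, 1243 (1968).
\bibitem{Nowak} M. A. Nowak, Science \textbf{314}, 1560 (2006).
\bibitem{Kelly} J. L. Kelly, Bell Syst. Tech. J. \textbf{35}, 917 (1956).
\bibitem{BM} J.-P. Bouchaud and M. M\'ezard, Physica A \textbf{282}, 536 (2000).
\bibitem{Yaari} G. Yaari and S. Solomon, Eur. Phys. J. B \textbf{73}, 625 (2010).
\bibitem{Peters} O. Peters and A. Adamou, arXiv:1506.03414.
\bibitem{Stojkoski} V. Stojkoski, Z. Utkovski, L. Basnarkov, and L. Kocarev, arXiv:1901.08950.
\bibitem{Fant} L. Fant, O. Mazzarisi, E. Panizon, and J. Grilli, \emph{Stable cooperation emerges in stochastic multiplicative growth}, arXiv:2202.02787.
\bibitem{Bouchaud} J.-P. Bouchaud, \emph{On growth-optimal tax rates and the issue of wealth inequalities}, arXiv:1508.00275.
\bibitem{ERSS} S. N. Evans, P. L. Ralph, S. J. Schreiber, and A. Sen, J. Math. Biol. \textbf{66}, 423 (2013). Numbering follows arXiv:1105.2280.
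\bibitem{Junk} S. Junk, \emph{Comparison of partition functions in a space-time random environment}, arXiv:1811.03684.
\bibitem{BBL} M. Bernard, J.-P. Bouchaud, and P. Le Doussal, Phys. Rev. E \textbf{113}, L032101 (2026).
\bibitem{EHS} S. N. Evans, A. Hening, and S. J. Schreiber, arXiv:1404.6759.
\bibitem{Tulja} S. Tuljapurkar, \emph{Population Dynamics in Variable Environments} (Springer, 1990).
\bibitem{MS} D. Monderer and L. S. Shapley, Games Econ. Behav. \textbf{14}, 124 (1996).
\end{thebibliography}

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\textbf{\large Supplemental Material}\end{center}

\section*{S1. Notation and stationary equations}

Let $Q$ be the Markov generator with $Q_{ij}=\alpha_{ij}$ for $i\neq j$ and $Q_{ii}=-r_i$, and let $P_t=e^{tQ}$. We set $\alpha_{ii}=0$. A vector to the left of a matrix is a row. We write $|z|$ for the Euclidean norm, $|z|_\Sigma^2=z\cdot\Sigma z$, and $z\circ w$ for the entrywise product. Put
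\[
p(z,w)=\frac{z\circ w}{z\cdot w}\in\Delta .
\]
For random quantities, $\|X\|_n=\av{|X|^n}^{1/n}$ and $\|X\|=\|X\|_2$. Positive constants $c,C$ may change from line to line. They depend on $\mu$ and $\Sigma$ (hence on $G$) and, where stated, on $\epsilon$. They do not otherwise depend on the rates.

For $z,z'\in\Delta$,
\begin{equation}
K(z')=K(z)+\sum_j z'_j\kappa_j(z)-\tfrac12|z'-z|_\Sigma^2,\qquad \sum_j z_j\kappa_j(z)=0 .
\label{taylor}
\end{equation}
Thus $y^*$ is characterized by $\kappa_j(y^*)\le0$ for all $j$, and
\begin{equation}
\tfrac12|z-y^*|_\Sigma^2+\sum_j z_j|\kappa_j(y^*)|\;=\;g^*-K(z)\;\le\;\sum_j y_j^*\kappa_j(z).
\label{gap}
\end{equation}

Besides standard stochastic calculus, we use one published result (Ref.~\cite{ERSS}, Proposition~3.1). For any drifts, irreducible $Q$ and nonsingular $\Sigma$, the share process $y(t)$ of Eq.~\eqref{model} converges in law to a limit that does not depend on the initial condition. As $y(t)$ is a Feller process on $\Delta$, this limit is its unique stationary law. The result also applies to the direction of the \emph{dual process}
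\[
dv_j=[(Qv)_j+\mu_jv_j]\,dt+v_j\,dB_j ,
\]
which has the form \eqref{model} with transposed rates and modified drifts. Without a time argument, $y$ and $v$ denote \emph{independent} samples of these two stationary laws. The vector $v$ is defined up to scale. An average over $y$ alone is written $\av{\cdot}_y$, and likewise for $v$.

By It\^o's formula,
\begin{equation}
dy_j=[(yQ)_j+y_j\kappa_j(y)]\,dt+y_j(e_j-y)\cdot dB .
\label{ysde}
\end{equation}
If the dual process is normalized by $z\cdot v=1$ for a fixed positive vector $z$, then
\begin{equation}
dv_j=\bigl\{(Qv)_j+v_j[\kappa_j(z\circ v)-zQv]\bigr\}dt+v_j(e_j-z\circ v)\cdot dB .
\label{vsde}
\end{equation}

Put $\beta_j=\av{y_j\kappa_j(y)}/\yb_j$, so that $|\beta_j|\le C$ and $\beta\cdot\yb=0$. Averaging Eq.~\eqref{ysde} gives the balance relation
\begin{equation}
(\yb Q)_j=-\yb_j\beta_j,\qquad\text{that is,}\qquad \sum_{k}\yb_k\alpha_{kj}=\yb_j(r_j-\beta_j).
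\label{balance}
\end{equation}
Let $\xi=y-\yb$. Stationarity of $\xi_j^2$, together with $\av{\xi_j}=0$, gives
\begin{equation}
\av{y_j^2|e_j-y|_\Sigma^2}=-2\av{\xi_j[(\xi Q)_j+y_j\kappa_j(y)]}\le2\sqrt V\,\bigl(\|(\xi Q)_j\|+C\bigr).
\label{varid}
\end{equation}

\section*{S2. Bounds that are uniform in the rates}

Let $X$ be the Markov chain with generator $Q$, independent of $B$, and let $\mathbf E_i$ denote the average over $X$ started at $i$. The Feynman--Kac formula gives $x(t)=x(0)U_t$, where
\[
(U_t)_{ij}=\mathbf E_i[e^{H_t};X_t=j],\qquad
H_t=\sum_k\int_0^t\mathbf 1_{\{X_s=k\}}\,(g_k^0\,ds+dB_k).
\]
By time reversal of $B$, the dual process at time $t$ has the law of $U_tv(0)$. Below, $U_t$ is independent of $(y,v)$. Stationarity then says that $yU_t$ and $U_tv$ have, up to scale, the laws of $y$ and $v$. In particular $y$ and $v$ have positive entries.

Call $R=\int e^{H_t}d\nu$ a \emph{path average} if $\nu$ is a probability measure on paths, possibly random but independent of $B$. For each path, $H_t$ is Gaussian, with mean and variance bounded in absolute value by $Ct$. Jensen's inequality therefore gives, for $t\le1$ and $n\ge1$,
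\begin{equation}
\|R\|_n+\|1/R\|_n\le C_n,\qquad \|R-1\|_4\le C\sqrt t .
\label{path}
\end{equation}
Let $z,w$ be positive vectors independent of $B$. Both $R_i=(U_tw)_i/(P_tw)_i$ and $R=zU_tw/zP_tw$ are path averages, and $p(z,U_tw)_i=p(z,P_tw)_i\,R_i/R$. The same reasoning applies to the first argument. Hence, for $t\le1$,
\begin{equation}
\|p(z,U_tw)-p(z,P_tw)\|^2+\|p(zU_t,w)-p(zP_t,w)\|^2\le Ct .
\label{short}
\end{equation}

\begin{lemma}\label{moments}
If all rates are at least $\epsilon$, then $\|\max_jv_j/\min_jv_j\|_n\le C_n$ for every $n$, and $\|y_j\|\le C\yb_j$ for every $j$. The constants may depend on $\epsilon$.
\end{lemma}

\begin{proof}
For a vector $f\ge0$, let $M(t)$ and $m(t)$ be the largest and smallest entries of $P_tf$. The function $M$ is nonincreasing. For almost every $t\le1$, evaluating $QP_tf$ at a minimizing index gives $m'(t)\ge\epsilon[M(1)-m(t)]$. Thus
\begin{equation}
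\min_i(P_1f)_i\ge(1-e^{-\epsilon})\max_i(P_1f)_i .
\label{harnack}
\end{equation}
Since $(U_1v)_j=(P_1v)_jR_j$ with $R_j$ a path average, the first claim follows from Eqs.~\eqref{path} and \eqref{harnack}.

Next, $y_j$ has the law of $(yP_1)_jR'_j/R'$, where $R'_j$ and $R'$ are path averages. By Eq.~\eqref{harnack} with $f=e_j$, the factor $(yP_1)_j$ lies between $cm_j$ and $m_j$, where $m_j=\max_i(P_1)_{ij}$. Therefore $\|y_j\|\le Cm_j$, while $\yb_j\ge cm_j/\av{R'/R'_j}\ge cm_j$.
\end{proof}

\begin{lemma}\label{maxp}
Suppose that all rates are at least $\epsilon$, and that a deterministic vector $\phi$ satisfies $0\le\phi\le M$ and $Q\phi\ge-M$ entrywise. Then $\max_k\phi_k\le C\sqrt{\yb\cdot\phi}$, where $C$ may depend on $\epsilon$ and $M$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{balance},
\[
\sum_{j,k}\yb_j\alpha_{jk}(\phi_k-\phi_j)^2=-\sum_j\yb_j\beta_j\phi_j^2-2\sum_j\yb_j\phi_j(Q\phi)_j\le C\,\yb\cdot\phi .
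\]
For each $k$, the left side is at least $\epsilon\sum_j\yb_j(\phi_k-\phi_j)^2\ge\epsilon(\phi_k-\yb\cdot\phi)^2$. Since $\yb\cdot\phi\le M$, the claim follows.
\end{proof}

\section*{S3. The selection gradient}

Assume that all rates are positive. The representation of $y_j$ in the proof of Lemma~\ref{moments}, applied on $[t-1,t]$, shows that $\av{|\ln y_j(t)|}$ is bounded for $t\ge1$. Also $d\ln\sum_ix_i=K(y)\,dt+y\cdot dB$. Convergence in law of $y(t)$ now gives Eq.~\eqref{growth}.

The next formula is a continuous-time version of Tuljapurkar's sensitivity formula~\cite{Tulja}, with $v$ as the vector of reproductive values. From now on, $p$ without arguments means $p(y,v)$.

\begin{lemma}\label{gradient}
The function $g$ is continuously differentiable in the positive rates, and
\begin{equation}
\Gamma_{ij}:=\frac{\partial g}{\partial\alpha_{ij}}=\Bigl\langle\frac{y_i(v_j-v_i)}{y\cdot v}\Bigr\rangle,
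\qquad
\sum_{i\ne j}\alpha_{ij}\Gamma_{ij}=\av{K(y)-K(p)} .
\label{grad}
\end{equation}
\end{lemma}

\begin{proof}
Put $F_Q(z,w)=K(p(z,w))+zQw/(z\cdot w)$. For fixed positive $w$, the process $\ln(x\cdot w)$ has drift $F_Q(y(t),w)$ and differs from $\ln\sum_ix_i$ by a bounded amount. Hence $\av{F_Q(y,w)}_y=g$. In the same way, for fixed positive $z$, $\av{F_Q(z,v)}_v$ is the growth rate of the dual process. Averaging over both variables shows that this rate is also $g$. All terms are integrable by Lemma~\ref{moments}.

Let $v'$ be the stationary dual vector of another generator $Q'$, independent of $y$. Then $g(Q)=\av{F_Q(y,v')}$ and $g(Q')=\av{F_{Q'}(y,v')}$, so
\[
g(Q')-g(Q)=\sum_{i\ne j}(\alpha'_{ij}-\alpha_{ij})\Bigl\langle\frac{y_i(v'_j-v'_i)}{y\cdot v'}\Bigr\rangle .
\]
Both stationary laws on $\Delta$ are weakly continuous in $Q$. Indeed, $U_t$ is continuous in $Q$ in mean square, so every weak limit is stationary, and stationary laws are unique. The integrand is continuous for positive $v'$ and bounded by $\max v'/\min v'$, which is uniformly integrable by Lemma~\ref{moments}. This proves the first formula and the continuity of $\Gamma$. The second formula is the identity $\av{F_Q(y,v)}=g=\av{K(y)}$.
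\end{proof}

\section*{S4. Proof of Theorem~\ref{incentive}}

In Sections S4--S6 we normalize $v$ by $\yb\cdot v=1$, and put $S=y\cdot v$ and $\Gamma_{jj}=0$. By independence, $\av{S}_y=1$. Equation~\eqref{grad} then gives
\begin{equation}
\sum_{i,j}\yb_j\Gamma_{ij}=\Bigl\langle\frac1S-1\Bigr\rangle=\Bigl\langle\frac{(1-S)^2}{S}\Bigr\rangle=:W .
\label{W}
\end{equation}
The left side of Eq.~\eqref{varid} is positive because $y$ has positive entries, so $V>0$. Theorem~\ref{incentive} therefore follows from the next lemma.

\begin{lemma}\label{key}
For all positive rates, $\|p-y\|^2+V\le C\sqrt W$, where $C$ depends only on $\mu$ and $\Sigma$.
\end{lemma}

\begin{proof}
We first show that, for some $T\in(0,1]$ depending only on $\mu$ and $\Sigma$,
\begin{equation}
\int_0^T\|p(y,P_sv)-y\|^2ds\le CW,\qquad
\int_0^T\|p(yP_s,v)-p(\yb P_s,v)\|^2ds\le CW .
\label{two}
\end{equation}
For the first bound, run the stationary process $y(s)$ independently of $v$, and set
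\[
L_s=\ln[y(s)P_{T-s}v],\qquad z_s=p(y(s),P_{T-s}v),\qquad z'_s=y(s).
\]
For the second, run the dual process $v(s)$ from its stationary law, independently of $y$, and set
\[
L_s=\ln\frac{yP_{T-s}v(s)}{\yb P_{T-s}v(s)},\qquad z_s=p(yP_{T-s},v(s)),\qquad z'_s=p(\yb P_{T-s},v(s)).
\]
In both cases the derivative of $P_{T-s}$ cancels the transfer terms in It\^o's formula. What remains is
\[
L_T=L_0+N+D,\qquad N=\int_0^T(z_s-z'_s)\cdot dB,\qquad D=\int_0^T[K(z_s)-K(z'_s)]\,ds .
\]
Let $I=\int_0^T\|z_s-z'_s\|^2ds$. By stationarity, $I$ is the corresponding integral in Eq.~\eqref{two}. It\^o's isometry gives $\|N\|^2\ge cI$, and $\|D\|^2\le CTI$ because $K$ is Lipschitz on $\Delta$. Fix $T$ small enough that $\|D\|\le\|N\|/2$.

The variable $L_0$ is square integrable by Lemma~\ref{moments}, and $\av{NL_0}=0$. The variable $L_T$ has the law of $\ln S$. Since $(\ln S)^2\le(1-S)^2/S$, we have $\|L_T\|\le\sqrt W$. Therefore
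\[
\|N\|^2=\av{NL_T}-\av{ND}\le\|N\|\sqrt W+\tfrac12\|N\|^2 ,
\]
so $I\le CW$. This proves Eq.~\eqref{two}.

The lemma is trivial if $\sqrt W>T$, so assume that $t:=\sqrt W\le T$. By stationarity and Eq.~\eqref{short}, for $s\le T$,
\[
\|p-y\|^2=\|p(y,U_sv)-y\|^2\le Cs+2\|p(y,P_sv)-y\|^2 .
\]
Averaging over $s\in[0,t]$ gives $\|p-y\|^2\le C(t+W/t)\le C\sqrt W$. (If $W=0$, take an arbitrary $t>0$ and let $t\to0$.)

Finally, let $y'\in\Delta$ be the normalization of $yU_s$. It has the law of $y$ and is independent of $v$. Its mean square distance from any function of $v$ is thus at least $V$. Using Eq.~\eqref{short} again,
\[
V\le\|y'-p(\yb P_s,v)\|^2\le3\|y'-p(y',v)\|^2+Cs+3\|p(yP_s,v)-p(\yb P_s,v)\|^2 .
\]
The first term on the right is $3\|y-p\|^2$. The same averaging over $s$ gives $V\le C\sqrt W$.
\end{proof}

\section*{S5. Proof of Theorem~\ref{main}}

In this section and the next, constants may depend on $\epsilon$. Terms $o(1)$ tend to zero as $A\to\infty$, uniformly over equilibria.

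At an equilibrium, $\Gamma_{ij}>0$ forces $\alpha_{ij}=A$, and $\Gamma_{ij}<0$ forces $\alpha_{ij}=\epsilon$. With $\Gamma^+_{ij}=\max(\Gamma_{ij},0)$, this reads
\begin{equation}
\alpha_{ij}\Gamma_{ij}=(A-\epsilon)\Gamma_{ij}^++\epsilon\,\Gamma_{ij}.
\label{kkt}
\end{equation}
Define
\[
\Lambda=\sum_{i,j}\Gamma^+_{ij},\qquad \theta=\av v,\qquad q=\yb\circ v\in\Delta,\qquad h_j(z)=\kappa_j(z)+\beta\cdot z .
\]
Equation~\eqref{W} gives $W\le\Lambda$. The $h_j$ are quadratic polynomials with bounded coefficients, and $h_j(\yb)=\kappa_j(\yb)$. By Eq.~\eqref{balance}, $-\yb Qv=\beta\cdot q$. The drift in Eq.~\eqref{vsde} with $z=\yb$ is therefore $(Qv)_j+v_jh_j(q)$, and averaging it gives
\begin{equation}
(Q\theta)_j=-\av{v_jh_j(q)} .
\label{poisson}
\end{equation}
Since $\min v\le1\le\max v$, Lemma~\ref{moments} bounds all moments of $v_j$ and $1/v_j$. In particular $|Q\theta|\le C$.

\medskip\noindent\emph{Step 1: fluctuations are small.}
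By Eq.~\eqref{grad} and $\av{1/S}_y\ge1$,
\[
\theta_j-1\le\av{v_j/S}-1=\sum_i\Gamma_{ij}\le\Lambda .
\]
Summing Eq.~\eqref{kkt} and using Eq.~\eqref{grad}, we get
\begin{equation}
(A-\epsilon)\Lambda\le\av{K(y)-K(p)}+\epsilon\sum_j(1-\theta_j).
\label{self}
\end{equation}
The right side is bounded above by a constant, so $\Lambda\le1$ for large $A$. We now show that it is at most $C\sqrt\Lambda$.

Apply Lemma~\ref{maxp} to $\phi_j=1+\Lambda-\theta_j\in[0,2]$, for which $\yb\cdot\phi=\Lambda$. This gives $|\theta_j-1|\le C\sqrt\Lambda$, and hence $|\av q-\yb|\le C\sqrt\Lambda$. Next, $q=\av{pS}_y$, so by Cauchy--Schwarz
\[
|q-\av p_y|^2\le\av{|S-1|}_y^2\le\av{(1-S)^2/S}_y .
\]
Thus $\|q-\av p_y\|\le\sqrt W$, which also gives $|\av p-\yb|\le C\sqrt\Lambda$. Moreover $\|\av p_y-\yb\|\le\|p-y\|$. Together with Lemma~\ref{key}, these bounds show that each $Z\in\{y,p,q\}$ satisfies
\[
|\av Z-\yb|+\|Z-\yb\|^2\le C\sqrt\Lambda .
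\]
Expanding $K$ at $\yb$, we see that the right side of Eq.~\eqref{self} is at most $C\sqrt\Lambda$. Hence $\Lambda\le C/A^2$, and
\begin{equation}
W\le\frac C{A^2},\qquad |\theta_j-1|\le\frac CA,\qquad
|\av Z-\yb|+\|Z-\yb\|^2\le\frac CA\quad(Z=y,p,q).
\label{small}
\end{equation}

\medskip\noindent\emph{Step 2: every $v_k$ is close to $1$.}
This does not follow directly from Eq.~\eqref{small} when $\yb_k$ is small. Let $f(u)=(\sqrt u-1)^2$ and $\phi_k=\av{f(v_k)}\le C$. Convexity of $f$, followed by It\^o's formula and stationarity, gives
\[
(Q\phi)_k\ge\av{f'(v_k)(Qv)_k}
=-\bigl\langle(v_k-\sqrt{v_k})\,h_k(q)+\tfrac14\sqrt{v_k}\,|e_k-q|_\Sigma^2\bigr\rangle\ge-C .
\]
Since $f(u)\le|u-1|$, we have $\yb\cdot\phi\le\sum_k\av{|q_k-\yb_k|}\le CA^{-1/2}$. Lemma~\ref{maxp} yields $\phi_k\le CA^{-1/4}$, so $v_k\to1$ in probability. With the moment bounds on $v$ and Eq.~\eqref{small}, this implies
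\begin{equation}
\av{(v_k-v_j)^2/\min v}=o(1),\qquad \av{v_jh_j(q)}=\kappa_j(\yb)+o(1).
\label{flat}
\end{equation}

\medskip\noindent\emph{Step 3: two estimates of the gradient.}
By independence of $y$ and $v$,
\begin{equation}
\Gamma_{jk}=\yb_j(\theta_k-\theta_j)+E_{jk},\qquad E_{jk}=\av{y_j(v_k-v_j)(1-S)/S}.
\label{split}
\end{equation}
We claim that
\begin{equation}
|E_{jk}|\le o(1)\,\frac{\yb_j}{A},\qquad\qquad \yb_j\alpha_{jk}|E_{jk}|\le\frac CA .
\label{errors}
\end{equation}
For the first bound, use Cauchy--Schwarz, $S\ge\min v$ and independence to get
\[
|E_{jk}|\le\sqrt W\,\|y_j\|\,\av{(v_k-v_j)^2/\min v}^{1/2}.
\]
Now apply Lemma~\ref{moments} and Eqs.~\eqref{small} and \eqref{flat}.

For the second bound, put $Y=\yb_j\alpha_{jk}(v_k-v_j)$. By Eq.~\eqref{balance} and $\alpha_{jk}\le A$, we have $\yb_j\alpha_{jk}\le CA\min(\yb_j,\yb_k)$. Hence $|Y|\le CA|q-\yb|$, so that $|Y|\le CA$ and $\|Y\|\le C\sqrt A$. Since $Y$ depends only on $v$, and $\av{(1-S)/S}_y=\av{(1-S)^2/S}_y$,
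\[
\yb_j\alpha_{jk}E_{jk}=\yb_j\av{Y(1-S)^2/S}+\av{\xi_jY(1-S)/S}.
\]
For every $S>0$ we have $|1-S|/S\le|1-S|/\sqrt S+(1-S)^2/S$. Using this, the independence of $\xi_j$ and $Y$, and Eq.~\eqref{small},
\[
\yb_j\alpha_{jk}|E_{jk}|\le CAW+\|\xi_j\|\,\|Y\|\sqrt W\le C/A .
\]

\medskip\noindent\emph{Step 4: the mean shares are nearly optimal.}
Equations~\eqref{small}, \eqref{split} and \eqref{errors} give $|\Gamma_{jk}|\le C\yb_j/A$. By Eq.~\eqref{kkt}, therefore, $\sum_k\alpha_{jk}\Gamma_{jk}\ge-C\yb_j/A$. Inserting Eqs.~\eqref{split} and \eqref{poisson}, we obtain
\begin{equation}
\yb_j\av{v_jh_j(q)}\le C\,\frac{\yb_j}{A}+\sum_k\alpha_{jk}|E_{jk}| .
\label{row}
\end{equation}
Divide by $\yb_j$, and use Eq.~\eqref{flat} and the first bound in Eq.~\eqref{errors}. The result is $\kappa_j(\yb)\le o(1)$ for every $j$. By Eq.~\eqref{gap}, $\yb=y^*+o(1)$.

Now take $j$ with $y_j^*>0$, so that $\yb_j\ge y_j^*/2$ for large $A$. By the second bound in Eq.~\eqref{errors}, the right side of Eq.~\eqref{row} is at most $C/A$. Its left side is $\av{q_jh_j(q)}$, which equals $\yb_j\kappa_j(\yb)+O(1/A)$ by Taylor expansion at $\yb$ and Eq.~\eqref{small}. Hence $\kappa_j(\yb)\le C/A$ for all such $j$, and Eq.~\eqref{gap} gives $g^*-K(\yb)\le C/A$.

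Finally, $g=K(\yb)-\frac12\av{|\xi|_\Sigma^2}\ge K(\yb)-C/A$. The bound on $\av{|y-y^*|^2}$ follows by averaging the equality in Eq.~\eqref{gap} at $z=y$. \qed

\section*{S6. Proof of Theorem~\ref{threshold}}

Direct computation gives $\kappa_k(e_i)=\frac12|e_i-e_k|_\Sigma^2(1-\gamma_{ik})$ for $k\ne i$. So $y^*=e_i$ if and only if $\gamma_{ik}\ge1$ for all $k\ne i$. In particular, $\gamma<1$ if and only if $y^*$ is not a vertex of $\Delta$.

\medskip\noindent\emph{Part (a).}
If $y_j^*>0$, the function $z_j^2|e_j-z|_\Sigma^2$ is positive at $z=y^*$. Also $V\le\|y-y^*\|^2$. Equation~\eqref{varid} therefore provides $\delta,c>0$, depending only on $\mu$ and $\Sigma$, such that for all positive rates
\begin{equation}
\|y-y^*\|^2\le\delta\ \text{ and }\ y_j^*>0\quad\Longrightarrow\quad \sqrt V\,\|(\xi Q)_j\|\ge c .
\label{lower}
\end{equation}
Every admissible profile has $\|(\xi Q)_j\|\le CA\sqrt V$. Hence $\|y-y^*\|^2\ge\min(\delta,c/A)$, and Eq.~\eqref{gap} gives $g^*-g\ge c/A$.

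At an equilibrium, Theorem~\ref{main} and Eq.~\eqref{lower} give $\|(\xi Q)_j\|\ge c\sqrt A$ whenever $y_j^*>0$. On the other hand, by Eq.~\eqref{balance},
\[
\|(\xi Q)_j\|\le r_j\|\xi_j\|+\sum_k\alpha_{kj}\|\xi_k\|\le(2r_j+C)\max_k\frac{\|\xi_k\|}{\yb_k}.
\]
The maximum is at most $C$ by Lemma~\ref{moments}, so $r_j\ge c\sqrt A$. If all entries of $y^*$ are positive, the maximum is at most $C/\sqrt A$, so $r_j\ge cA$. If instead $y_j^*=0$, then $\yb_j\le C/\sqrt A$, while Eq.~\eqref{balance} gives $\yb_j(r_j+C)\ge\epsilon(1-\yb_j)$. Again $r_j\ge c\sqrt A$.

For $G=2$ one has $y_1^*=(1+\gamma_{12})/2$, and Eq.~\eqref{balance} reads $\yb_1\alpha_{12}=\yb_2\alpha_{21}+O(1)$. This gives the ratio quoted in the main text.

\medskip\noindent\emph{Part (b).}
Here $\yb\to e_i$, and $\kappa_k(e_i)<0$ for $k\ne i$. By Eqs.~\eqref{poisson} and \eqref{flat}, $(Q\theta)_k\ge c$ for all $k\ne i$. Since all rates are at most $A$, for each $k\ne i$ there is $l$ with $\theta_l\ge\theta_k+c/A$. Iterating this step cannot revisit an index, so it ends at $i$. Thus $\theta_i-\theta_k\ge c/A$. Equation~\eqref{split} and the first bound in Eq.~\eqref{errors} now give $\Gamma_{ik}<0<\Gamma_{ki}$, so $\alpha_{ik}=\epsilon$ and $\alpha_{ki}=A$. \qed

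\section*{S7. Equal splitting: proof of Theorem~\ref{pool}}

Let $a=\min_i\alpha_i$ and assume $a\ge1$. Lemma~\ref{moments} then applies with baseline $1/G$, so the constants in this section depend only on $\mu$ and $\Sigma$. The generator $Q$ is reversible for the probability vector $\pi_i\propto1/\alpha_i$, and
\begin{equation}
a/G\le\pi_i\alpha_i\le a .
\label{flux}
\end{equation}
We now normalize $v$ by $\pi\cdot v=1$, and write $v_i=1+\eta_i$. By reversibility, the vector $(x_i/\pi_i)_i$ solves the dual equation. We may therefore write $y_i=\pi_i(1+\eta'_i)$, where $\eta'$ is an independent copy of $\eta$. For random quantities, $O(\cdot)$ is meant in every norm $\|\cdot\|_n$.

\medskip\noindent\emph{Step 1: expansion for fast sharing.}
The chain $X$ is resampled uniformly at rate at least $a$, whatever its state. Hence $|P_tf|\le Ce^{-at}|f|$ whenever $\pi\cdot f=0$. Equation~\eqref{vsde} with $z=\pi$ has the form $d\eta=(Q\eta+b)\,dt+dM$, where $M$ is a martingale and $\pi\cdot\eta=\pi\cdot b=\pi\cdot M=0$. By Lemma~\ref{moments}, $b$ and the diffusion coefficients of $M$ are $O(1)$. Write
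\[
\eta(t)=P_t\eta(0)+\int_0^tP_{t-s}(b\,ds+dM).
\]
Apply the Burkholder--Davis--Gundy inequality, or take expectations, and let $t\to\infty$. This gives
\begin{equation}
\eta=O(a^{-1/2}),\qquad \av\eta=O(1/a).
\label{eta}
\end{equation}
We have $S=y\cdot v=1+\sum_k\pi_k\eta_k\eta'_k$ and $S\ge\min v$. It follows that
\begin{equation}
1/S=1+O(1/a),\qquad p_i/\pi_i=1+\eta_i+\eta'_i+O(1/a),\qquad g=K(\pi)+O(1/a).
\label{pexp}
\end{equation}

\medskip\noindent\emph{Step 2: individual gradients.}
Let $D_i=\alpha_i\,\partial g/\partial\alpha_i=\av{y_i(Qv)_i/S}$ and $J=yQv$. Average Eq.~\eqref{vsde} with $z=y$ held fixed, multiply by $y_i$, and then average over $y$. The result is
\[
D_i=\av{p_i\,[J/S-\kappa_i(p)]}.
\]
Since $\pi Q=0$, we have $J=\sum_k\pi_k\eta'_k(Q\eta)_k$. By Eq.~\eqref{flux}, this is a bilinear form in $(\eta,\eta')$ with coefficients $O(a)$. Thus $J=O(1)$. By independence and Eq.~\eqref{eta}, each of $\av J$, $\av{\eta_iJ}$ and $\av{\eta'_iJ}$ is $O(1/a)$. With Eq.~\eqref{pexp}, this gives $\av{p_iJ/S}=\pi_i\,O(1/a)$. Expanding $\kappa_i$ at $\pi$ and using Eqs.~\eqref{eta} and \eqref{pexp} once more, we obtain
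\begin{equation}
D_i=\pi_i\,[-\kappa_i(\pi)+O(1/a)] .
\label{Di}
\end{equation}

\medskip\noindent\emph{Step 3: the sum of the gradients.}
By Eq.~\eqref{grad}, $\sum_iD_i=\av{K(y)-K(p)}$. Expand $K$ at $\pi$ with Eq.~\eqref{taylor}. Both $\av{y_i}-\pi_i$ and $\av{p_i}-\pi_i$ are $\pi_i\,O(1/a)$, and $\av{|p-\pi|_\Sigma^2}=2\av{|y-\pi|_\Sigma^2}+O(a^{-3/2})$. Therefore
\begin{equation}
\sum_iD_i\ \ge\ cV-Ca^{-3/2}-\frac Ca\sum_i\pi_i|\kappa_i(\pi)| .
\label{sumD}
\end{equation}
Suppose that $\max_i\kappa_i(\pi)\le\delta_1$. Then $\sum_i\pi_i|\kappa_i(\pi)|\le2\delta_1$, because $\sum_i\pi_i\kappa_i(\pi)=0$. Also $\|y-y^*\|^2\le C(\delta_1+1/a)$ by Eqs.~\eqref{gap} and \eqref{eta}. Reversibility and Eq.~\eqref{flux} give
\[
\|(\xi Q)_j\|\le\|(yQ)_j\|=\pi_j\|(Q\eta')_j\|\le C\sqrt a .
\]
For small $\delta_1$ and large $a$, Eq.~\eqref{lower} thus yields $V\ge c/a$, with $c$ independent of $\delta_1$. In view of Eq.~\eqref{sumD}, we can fix $\delta_1>0$ and $\alpha_0\ge1$ such that
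\begin{equation}
a\ge\alpha_0\ \text{ and }\ \max_i\kappa_i(\pi)\le\delta_1\quad\Longrightarrow\quad V\ge\frac ca\ \text{ and }\ \sum_iD_i\ge\frac ca .
\label{push}
\end{equation}

\medskip\noindent\emph{Step 4: equilibria.}
Consider an equilibrium with $a\ge\alpha_0$. If $\alpha_i>\epsilon$, then $D_i\ge0$, so $\kappa_i(\pi)\le C/a$ by Eq.~\eqref{Di}. If $\alpha_i<A$, then $D_i\le0$, so $\kappa_i(\pi)\ge-C/a$. If $\alpha_i=A$, then $\pi_i\le a/A$. Finally, if $\alpha_i=\epsilon$, then $a=\epsilon$ and $\pi_i\ge1/G$, and the two preceding facts give
\[
\kappa_i(\pi)=-\frac1{\pi_i}\sum_{k\ne i}\pi_k\kappa_k(\pi)\le\frac Ca+\frac{C\epsilon}A .
\]
After enlarging $\alpha_0$, the hypothesis of Eq.~\eqref{push} therefore holds for all large $A$. Consequently
\[
\frac ca\le\sum_iD_i\le\sum_{i:\,\alpha_i=A}D_i\le\frac{Ca}A .
\]
So some agent is at the ceiling, and $a\ge c\sqrt A$. For large $A$ no agent is at the baseline, whence $\kappa_i(\pi)\le C/a$ for all $i$. Equations~\eqref{gap}, \eqref{pexp} and \eqref{push} now give $\pi\to y^*$ and
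\[
c/a\le g^*-g\le C/a\le C/\sqrt A .
\]

In case (a), all $\pi_i$ are bounded below, so $\sum_i\pi_i\kappa_i(\pi)=0$ gives $|\kappa_i(\pi)|\le C/a$. As $y^*$ is interior, $\mu-\Sigma y^*$ is a constant vector, and hence $|y^*-\pi|_\Sigma^2=\sum_i(y_i^*-\pi_i)\kappa_i(\pi)$. Thus $|\pi-y^*|\le C/a$. Since some agent is at the ceiling, $\alpha_i=A(\min_k\pi_k)/\pi_i$. This implies $a\ge cA$, and both claims of (a) follow.

In case (b), $\yb_k\ge\pi_k/2\ge a/(2GA)$ by Eqs.~\eqref{eta} and \eqref{flux}. Averaging the equality in Eq.~\eqref{gap} at $z=y$ gives
\[
g^*-g\ge c\,(V+\yb_k)\ge c\,(1/a+a/A)\ge c/\sqrt A .
\]
This completes the proof. \qed

\section*{S8. Evolutionary dynamics: proof of the Corollary}

This is the usual argument for games with a potential~\cite{MS}, here $g$ itself. Let $\alpha^{(n)}$ be the profile after $n$ steps, and let $F(\alpha)\ge0$ be the expected increase of $g$ in one step from $\alpha$.

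The function $F$ is continuous on the compact set of admissible profiles. For best responses this follows from the uniform continuity of $g$. For mutations it follows from dominated convergence, since the boundary of each agent's strategy set has measure zero. If $F(\alpha)=0$, then by continuity of $g$ no agent has a profitable admissible deviation near $\alpha$, so $\alpha$ is an equilibrium.

The sequence $g(\alpha^{(n)})$ is nondecreasing and bounded, so $\sum_n\av{F(\alpha^{(n)})}<\infty$. Hence $F(\alpha^{(n)})\to0$ almost surely, and every limit point is an equilibrium. Theorem~\ref{main} or Theorem~\ref{pool}, applied at a limit point, gives the bound on $\lim_n g(\alpha^{(n)})$. \qed

\end{document}
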